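# Path Domination in Graphs of Convex Sets: coNP-Completeness on 41 Fixed Segments in the $L_1$ Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how far the domination checks of GCS\*, a heuristic search algorithm for Graphs of Convex Sets (GCS), can be improved. We construct one fixed GCS, with 41 line segments in the plane, $L_1$ hop costs and no edge constraints, in which deciding whether one given path cost-dominates another is coNP-complete. With linear edge constraints, the same holds for cost domination in dimension one and for reachability domination in dimension two. Neither dimension can be lowered. The difficulty persists if the search algorithm is replaced. We build acyclic planar instances on which GCS\*, with exact checks and any consistent heuristic, stores at most three paths per vertex. No polynomial-time planner solves these instances exactly unless NP = RP. Under the randomized Exponential Time Hypothesis, none solves those with $N$ vertices and $O(N)$-bit data in time $2^{o(N)}$. When the graph is part of the input, cost domination is also coNP-hard for squared Euclidean costs in the plane and Euclidean costs in three dimensions. All of the constructions use exponentially small margins.

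## 1 Introduction

A robot crossing a field of stepping stones chooses a sequence of stones and a foothold on each. A Graph of Convex Sets (GCS) [2] models the first choice as a *path* and the second as a *trajectory*. Two paths to the same stone may each be cheaper on a different part of it, so a search must compare functions where A\* compares numbers.

Chew Chia, Jiang, Graesdal, Kaelbling and Tedrake [1] built GCS\* around this comparison. Their ReachesCheaper check keeps a path if it improves the cost-to-come at some point, and their ReachesNew check keeps it if it reaches a new point. They implement both checks approximately. Sampling is fast but can discard a necessary path. A containment certificate is safe but can retain dominated paths, and it slows down as paths grow. On their smallest task, with an admissible heuristic, the two versions take 26.2 seconds and 7.5 hours.

It is natural to hope for a fast exact check when the sets have low dimension. A single path defines a convex program with a chain structure, and if its terminal set is a segment, its cost-to-come is a convex function of one variable. One might also hope for a different planner that is fast whenever exact checks would keep the search small.

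In this paper, we rule out both improvements under standard complexity assumptions. The proof rests on two observations (Sec. 4). First, three stones can *fold* a cost-to-come function, which doubles its number of linear pieces. Two paths can thereby approximate a parabola from opposite sides, so closely that they cross exactly when a Partition instance has a solution. Second, scalings by 2 and 3 can assemble high-precision numbers while all positions and slopes stay bounded. The whole instance can therefore be written in the *order* in which finitely many fixed stones are visited.

We give the stones in Sec. 5, together with a search problem that forces the hard comparison on any exact planner. Section 6 contrasts these cases with the tractable ones.

## 2 Related Work

We discuss three lines of work: search on convex sets, polyhedral containment, and hardness with few parameters.

Shortest paths in GCS are NP-hard, including on acyclic graphs [2]. That result concerns the choice among exponentially many paths, and it leaves open the cost of comparing two given paths. Tang et al. [4] recently developed sound and approximate pairwise checks for space-time GCS. Dror et al. [5] compute shortest Euclidean tours of a sequence of convex polygons in polynomial time, although the full shortest path map can have exponential size. They prove hardness for nonconvex polygons using the path-splitting idea of Canny and Reif [6]. In our comparison problem, each of the two paths is a convex program.

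Containment of polytopes given as projections is coNP-complete [7, 8], and so is verifying control invariance of a polytope [9]. Such hardness motivates the sufficient condition of Sadraddini and Tedrake [3] that GCS\* uses. In these reductions, however, the dimension grows with the input.

Hardness with few parameters is known for quadratic programs with one negative eigenvalue [10], bilevel linear programs with one upper-level variable [11], and Lipschitz constants of scalar-parameter quadratic programs [12]. These are the closest results to ours. They allow an input-dependent constraint system that couples many hidden variables, whereas a low-dimensional GCS path permits only a chain. Bounded-time problems for planar piecewise affine maps are also hard [13], but the graph of such a map is nonconvex. We obtain hardness for a convex chain with scalar state whose links come from a fixed finite list.

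Two ingredients are borrowed. Folding by linear inequalities comes from Ben-Tal and Nemirovski [14] and Kaibel and Pashkovich [15], and it is applied to parabolas in [16, 17]. Perturbing a rapidly increasing sequence by subset-sum weights, and comparing the result with a periodic pattern, is a device from compressed string problems [18].

## 3 Problem Formulation

We follow the notation of [1], summarized in Table 1. All data are rational.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\mathcal V$, $s$, $t$ | Vertices, source and target of a directed graph |
| $\mathcal X_v$ | Compact convex set at vertex $v$ |
| $\mathcal X_e$, $c(x,y)$ | Convex constraint and positive convex cost of an edge |
| $\mathbf v$ | Path from $s$, possibly with repeated vertices |
| $\tilde g(\mathbf v,x)$ | Least cost of a trajectory along $\mathbf v$ from any point of $\mathcal X_s$ to $x$ |
| $\mathcal S_{\mathbf v}$ | Reachable set $\{x:\tilde g(\mathbf v,x)<\infty\}$ |
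| $\tilde h$ | Nonnegative heuristic |
| $\tilde f(\mathbf v)$ | Priority $\inf_x\,[\tilde g(\mathbf v,x)+\tilde h(x)]$ |

Let $S$ be a set of paths with the same terminal vertex as $\mathbf v$. The path $\mathbf v$ is *cost-dominated* by $S$ if, for every $x$, some $\mathbf v'\in S$ has $\tilde g(\mathbf v',x)\le\tilde g(\mathbf v,x)$. It is *reachability-dominated* if $\mathcal S_{\mathbf v}\subseteq\bigcup_{\mathbf v'\in S}\mathcal S_{\mathbf v'}$. Both relations persist when all the paths are extended by the same edge.

GCS\* repeatedly pops a path of least priority from a queue and stops if that path ends at $t$. Otherwise it generates the one-edge extensions and checks each against the paths stored at its terminal vertex. An extension that passes is stored and queued. Exact ReachesCheaper rejects precisely the cost-dominated paths, and exact ReachesNew the reachability-dominated ones. A *conservative* check rejects only dominated paths.

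A heuristic is *consistent* if it is finite and $\tilde h(x)\le c(x,y)+\tilde h(y)$ for every feasible pair on every edge. The zero heuristic is an example.

**Definition 1.** An acyclic GCS is *narrow* for a check if GCS\*, using the exact check, stores at most three paths per vertex under every consistent heuristic and tie-breaking rule.

**Definition 2.** A *stepping-stone GCS* has line segments in $\mathbb R^2$ as its sets, no edge constraints, and edge costs $1+\lVert x-y\rVert_1$. Stones may intersect or coincide.

The experiments in [1] likewise charge $L_1$ distance plus a unit penalty per transition.

## 4 Approach

### 4.1 Partition Formulation

An instance of Partition consists of nonnegative integers $w_0,\dots,w_n$, with $n\ge1$. A *solution* is a vector $\varepsilon\in\{\pm1\}^n$ with $w_0+\sum_{k\ge1}\varepsilon_kw_k=0$. The problem is NP-complete, even when $w_0=0$ [19].

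Put $\mu=3^{-n}$ and $\delta=3^{-p}$, where $p\ge n$ is the least integer with $\delta\sum_{k=0}^n w_k<\mu$. Define
$$r_k=3^k\mu,\qquad a_k=2r_{k-1}-\delta w_k,\qquad A_k=\Big\{\sum_{j=1}^k\pm a_j\Big\},\qquad Z=\delta w_0+2\mu\mathbb Z,$$
with $A_0=\{0\}$ and $A=A_n$. Then
$$r_{k-1}<a_k\le2r_{k-1},\qquad \max A_k\le r_k-\mu. \tag{1}$$
The set $A_k$ is symmetric and its positive part is $a_k+A_{k-1}$, so
$$\operatorname{dist}(y,A_k)=\operatorname{dist}(|y|-a_k,\,A_{k-1}). \tag{2}$$
Both $A$ and $Z$ lie in $\delta\mathbb Z$. Reducing modulo $2\mu$, and using $\delta\sum w_k<\mu$, gives
$$\sum_{k=1}^n\varepsilon_ka_k\in Z\quad\Longleftrightarrow\quad\varepsilon\text{ is a solution}. \tag{3}$$

Let $q$ be least with $2^q>3^n$, so that $1+\mu\le2^q\mu\le2$. Put
$$B=\delta w_0+\Big\{\sum_{j=0}^{q-1}\pm2^j\mu\Big\}\subseteq[-2,2].$$
The sums are the odd multiples of $\mu$ of absolute value below $2^q\mu$. Hence $\operatorname{dist}(x,B)=\mu-\operatorname{dist}(x,Z)$ for $|x|\le1$.

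For a finite set $U$, let
$$\varphi_U(x)=\max_{u\in U}\,(2ux-u^2)=x^2-\operatorname{dist}(x,U)^2.$$
We compare the two convex functions
$$F_A=\varphi_A+\delta^2/3,\qquad F_B=\varphi_B+\mu^2.$$
On $[-1,1]$, the first consists of the tangents to $x^2$ at $A$, raised slightly. The second consists of the chords of $x^2$ between consecutive points of $Z$. We will show that $F_A\le F_B$ on this interval exactly when there is no solution.

### 4.2 Moves

A *move* replaces a function $F:\mathbb R\to\mathbb R$ by $y\mapsto F(\sigma(y))+\tau y$. We use four kinds.

| Move | $\sigma(y)$ | $\tau$ | Parameter |
|---|---|---|---|
| Scale$(\lambda)$ | $y/\lambda$ | $0$ | $\lambda\in\{\frac13,\frac12,2,3\}$ |
| Shift$(b)$ | $y-b$ | $0$ | $b\in[-1,1]$ |
| Tilt$(b)$ | $y$ | $b$ | $b\in[-1,1]$ |
| Fold | $\lvert y\rvert$ | $0$ | none |

Ten moves are *elementary*: the four scalings, Shift$(0)$, Shift$(\pm1)$, Tilt$(\pm1)$ and Fold.

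A *program* is a sequence of $L$ moves. Starting from $F_0=0$, it produces $F_1,\dots,F_L$, and we say that it *computes* $F_L$. The *trace* of $y\in[-1,1]$ is the sequence given by $x_L=y$ and $x_{i-1}=\sigma_i(x_i)$. It will become an optimal trajectory to $y$.

**Definition 3.** A program is *$K$-tame* if:

- every $F_i$ is $K$-Lipschitz and has $|F_i(0)|\le K$;
- every trace stays in $[-K,K]$;
- Fold is applied only to nondecreasing functions.

**Building the two functions.** Write
$$C(\theta)=\mathrm{Tilt}(\theta),\ \mathrm{Shift}(-1),\ \mathrm{Tilt}(-\theta),\qquad T(a,r)=\mathrm{Tilt}(ar),\ \mathrm{Shift}(a/r),\ \mathrm{Tilt}(ar),$$
with moves applied from left to right. Our programs are made from the blocks
$$\begin{aligned}
P_A&=C(\delta^2/3),\ T(a_1,1),\ \mathrm{Fold},\ \dots,\ T(a_n,1),\ \mathrm{Fold},\\
P_B&=C(\mu^2),\ T(2^0\mu,1),\ \mathrm{Fold},\ \dots,\ T(2^{q-1}\mu,1),\ \mathrm{Fold},\ T(\delta w_0,1),\\
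E_{k,\pm1}&=T(\mp a_k,r_k),\ \mathrm{Scale}(3).
\end{aligned}$$
The blocks $P_A$ and $P_B$ compute $F_A$ and $F_B$. A block $E_{k,\pm1}$ commits to the $k$-th sign and magnifies the corresponding part of the function.

### 4.3 Properties of the Domination Checks

We state the results here and prove them in Appendix A.

**Theorem 1.** *In each setting below there is one fixed finite GCS for which it is coNP-complete to decide, given two paths with the same terminal vertex, whether the first is dominated by the second:*

*(a) cost domination in a stepping-stone GCS with 41 vertices;*

*(b) cost domination with intervals as sets, linear edge constraints and affine edge costs;*

*(c) reachability domination with planar rectangles as sets and linear edge constraints.*

Here and below, rectangles and polygons may be degenerate. Unless NP = coNP, no polynomial-size, efficiently verifiable certificates can therefore cover all cases of domination, even in these three graphs.

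**Efficiency.** Theorem 1 does not say that a search ever needs the hard comparisons. The next result applies to all planners, including ones that perform no checks and are correct only on narrow instances.

**Theorem 2.** *Consider the following two problems.*

*(a) Find an optimal path in a stepping-stone GCS that is narrow for ReachesCheaper.*

*(b) Find a feasible path, if one exists, in a GCS of planar rectangles with linear edge constraints that is narrow for ReachesNew.*

*Unless NP = RP, neither has a bounded-error polynomial-time algorithm, even when all sets, constraints and costs come from a fixed finite list. Under the randomized Exponential Time Hypothesis (ETH), neither has a bounded-error algorithm running in time $2^{o(|\mathcal V|)}$ on instances whose numbers have $O(|\mathcal V|)$ bits.*

On these instances, exact GCS\* makes at most $3|\mathcal V|$ expansions. Enumerating every path takes time $2^{O(|\mathcal V|)}$, so the second bound is tight up to the constant in the exponent.

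**Corollary 1.** *Run GCS\* with the zero heuristic and any conservative ReachesCheaper check computable in deterministic polynomial time. On narrow stepping-stone instances with $O(|\mathcal V|)$-bit numbers, its worst-case number of expansions is not polynomial in $|\mathcal V|$ unless P = NP. Under ETH, it is not $2^{o(|\mathcal V|)}$.*

**Euclidean costs.** Hardness of the check does not depend on the norm being polyhedral.

**Theorem 3.** *Let the GCS be part of the input, with convex polygons as sets and no edge constraints. Deciding whether one given path is cost-dominated by another is coNP-hard in $\mathbb R^2$ with edge costs $1+\lVert x-y\rVert_2^2$, and in $\mathbb R^3$ with edge costs $1+\lVert x-y\rVert_2$.*

## 5 Application to Stepping Stones

### 5.1 Formulation

Fix $K=33$ and $\kappa=1/100$. Between moves, the robot stands on $H=[-K,K]\times\{0\}$ or on $J=[-1,1]\times\{0\}$. Each move is an excursion over three or four stones. We describe each stone by a parameter $u_i\in[-K,K]$.

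**Scale, Shift and Tilt.** Write $\sigma(y)=(y-b)/\lambda$, where $\lambda=1$ except for Scale and $b=0$ except for Shift. Put $\beta=(1+\lambda-\kappa\tau)/2$ and $\eta=200+(b-5)/6$. The four stones, in order, are
$$(u_1,\ \eta+u_1),\quad(\eta-\beta u_2,\ \eta+u_2),\quad(\eta-\beta u_3,\ -\eta-\lambda u_3),\quad(\lambda u_4+b,\ -\eta-\lambda u_4). \tag{4}$$
The robot hops up, right, down, left, and up again.

**Fold.** With $\eta=299$, the three stones are
$$(u_1,\ \eta-u_1/2),\qquad(u_2,\ -\eta+u_2/2),\qquad(u_3,\ -\eta-u_3/2). \tag{5}$$
The last two cross, and their crossing creates the fold.

### 5.2 Realizing a Program

Take a $K$-tame program with $L\ge1$ moves. Choose intervals $I_0,\dots,I_L$, each equal to $[-K,K]$ or $[-1,1]$, such that $x_i\in I_i$ for every trace. Take $I_0=[-K,K]$ and $I_L=[-1,1]$. We realize the program as a path in three ways.

- **Stones.** Visit the sets $I_i\times\{0\}$ in order, inserting the excursion for move $i$ before the $i$-th set.
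- **Intervals.** Visit the sets $I_i$. The edge from $x$ to $y$ costs $34+\tau y$. It requires $x\ge|y|$ for Fold and $x=\sigma(y)$ otherwise.
- **Rectangles.** Start at $I_0\times\{0\}$ and visit the sets $I_i\times[-M,M]$, where $M=K^2+K$. The edge from $(x,z)$ to $(y,z')$ costs 1. It imposes the same constraint on $(x,y)$ as for intervals, and also $z'\ge z+\tau y$.

### 5.3 The Search Instance

The graph for Theorem 2 has a source $s$ and *junctions* $m_n,\dots,m_0$. Two routes from $s$ to $m_n$ realize $P_A$ and $P_B$. For each $k\ge1$, two routes from $m_k$ to $m_{k-1}$ realize $E_{k,+1}$ and $E_{k,-1}$. Routes share no internal vertices, and parallel blocks are padded with Shift$(0)$ to the same number of moves. We use the interval $[-1,1]$ at junctions and $[-K,K]$ elsewhere.

For problem (a), we use stones and set $t=m_0$. For problem (b), we use rectangles and raise the cost of the first edge of $P_B$ to 2. We then join $m_0$, by a Shift$(0)$ edge, to a new target with set $[-1,1]\times\{0\}$.

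## 6 Results

Table 2 sets the hardness results beside their tractable neighbors.

**Table 2.** Complexity of domination between two paths. RC is ReachesCheaper and RN is ReachesNew. A dagger marks a result for one fixed graph.

| Sets | Edge constraints | Edge cost | Check | Complexity |
|---|---|---|---|---|
| Intervals | Linear | Irrelevant | RN | P |
| Rectangles in $\mathbb R^2$ | Linear | Irrelevant | RN | coNP-complete† |
| Intervals | None | $1+\lvert x-y\rvert$ | RC | P |
| Intervals | Linear | Affine | RC | coNP-complete† |
| Segments in $\mathbb R^2$ | None | $1+\lVert x-y\rVert_1$ | RC | coNP-complete† |
| Polygons in $\mathbb R^2$ | None | $1+\lVert x-y\rVert_2^2$ | RC | coNP-hard |
| Polygons in $\mathbb R^3$ | None | $1+\lVert x-y\rVert_2$ | RC | coNP-hard |

The two polynomial entries are elementary. In the first row, each reachable set is an interval whose endpoints are found by linear programming. In the third, induction along the path shows that the cost-to-come is a constant plus the distance to an interval. At each step, that interval is intersected with the next set or, if they are disjoint, replaced by the nearest endpoint of that set. In dimension zero, a check compares two numbers. Thus none of the dimensions in Theorem 1 can be lowered.

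Small margins are unavoidable in Theorem 1(a). Costs-to-come on $J$ are 1-Lipschitz, so $O(1/\Delta)$ evaluations find the largest improvement of one path over another to within $\Delta\le1$. Our bounds therefore leave room for checks with a tolerance, and they are compatible with the good performance of sampling observed in [1]. In Theorem 2(b), however, missing the small margin means missing every feasible path.

## 7 Conclusion

Exact domination is hard for two paths in a fixed graph, in the lowest possible dimensions. Under standard assumptions, no planner can turn the small expansion count of exact GCS\* into a polynomial running time on all narrow instances. A general efficiency guarantee must therefore allow a tolerance or assume structure beyond low dimension. We have not settled domination for Euclidean lengths in the plane, or for the specific planar pushing model of [1].

## Appendix A. Proofs of the Lower Bounds

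### Hardness on a fixed graph

**Lemma 1.** *Let $|x|\le1$, and let $x'$ be a point of $A$ nearest to $x$. If $x'\notin Z$ or $|x-x'|\ge\delta$, then $F_B(x)-F_A(x)\ge\delta^2/6$. If $x\in A\cap Z$, then $F_B(x)-F_A(x)=-\delta^2/3$.*

*Proof.* Put $d=\operatorname{dist}(x,Z)\le\mu$ and $e=|x-x'|$. Then
$$F_B(x)-F_A(x)=e^2+d(2\mu-d)-\delta^2/3\ \ge\ e^2+d^2-\delta^2/3.$$
Since $A\cup Z\subseteq\delta\mathbb Z$, either hypothesis of the first claim gives $d+e\ge\delta$, and so $d^2+e^2\ge\delta^2/2$. In the second claim, $d=e=0$. ∎

By (3), it follows that $F_A\le F_B$ on $[-1,1]$ if and only if there is no solution.

**Lemma 2.** *The blocks $P_A$ and $P_B$ compute $F_A$ and $F_B$. For $0\le k\le n$, follow either block by $E_{n,\varepsilon_n},\dots,E_{k+1,\varepsilon_{k+1}}$, and put $\alpha=\sum_{j>k}\varepsilon_ja_j$. The resulting programs compute*
$$\varphi_{A-\alpha}(r_ky)+\delta^2/3\qquad\text{and}\qquad\varphi_{B-\alpha}(r_ky)+\mu^2. \tag{6}$$
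*They are 9-tame, have $O(n)$ moves, and have all Shift and Tilt parameters in $3^{-(2p+1)}\mathbb Z$. Their traces lie in $[-1,1]$ at the end of each block.*

*Proof.* The sequence $C(\theta)$ sends $0$ to $\theta y$, then to $\theta(y+1)$, then to $\theta=\varphi_{\{0\}}+\theta$. The identity
$$\varphi_{U+a}(x)=\varphi_U(x-a)+2ax-a^2$$
shows that $T(a,r)$ sends $\varphi_U(ry)+\theta$ to $\varphi_{U+a}(ry)+\theta$.

If $U\subseteq[0,\infty)$, then $\varphi_U$ is nondecreasing and $\varphi_U(|y|)=\varphi_{U\cup-U}(y)$. This applies at every Fold, by (1) in $P_A$ and by $2^j>\sum_{i<j}2^i$ in $P_B$. Since $r_n=1$ and $r_k/3=r_{k-1}$, the formulas follow.

Every intermediate function has the form $\varphi_U(ry)+\theta+by$, with $U\subseteq[-3,3]$, with $r,\theta\in[0,1]$, and with $|b|\le1$. It is 7-Lipschitz, and its value at 0 lies in $[-9,1]$.

Traced backward, $E_{k,\pm1}$ maps $y$ to $y/3\pm a_k/r_k$, which preserves $[-1,1]$ by (1). The last translation of $P_B$ takes a trace into $[-2,2]$. That interval is preserved by $y\mapsto|y|-a$ for $0\le a\le1$. Finally, $C(\theta)$ moves the trace by 1. The length and parameter claims follow from the definitions of the blocks. ∎

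**Lemma 3.** *Suppose that a 9-tame program has all Shift and Tilt parameters in $3^{-N}\mathbb Z$, with $N\ge1$. In polynomial time, each such move can be replaced by $O(N^2)$ elementary moves with the same overall $\sigma$ and $\tau$, so that the new program is 33-tame.*

*Proof.* Let $\rho_0=1$. Obtain $\rho_j\in[1,2)$ from $\rho_{j-1}$ by halving once if $\rho_{j-1}<4/3$, halving twice otherwise, and then tripling. Thus $O(j)$ elementary moves scale by $\rho_j$ with all partial products in $[1/3,2]$. Their reciprocals scale by $1/\rho_j$ with partial products in $[1/2,3]$.

Scaling by $\rho_j$, applying Shift$(\pm1)$, and undoing the scalings in reverse order performs Shift$(\pm1/\rho_j)$. Likewise, scaling by $1/\rho_j$, applying Tilt$(\pm1)$, and undoing the scalings performs Tilt$(\pm1/\rho_j)$.

Now take a number in $3^{-j}\mathbb Z\cap[-1,1]$, with $j\ge1$. The number $1/\rho_j\le1$ is a power of 2 divided by $3^j$. Subtracting $0$ or $\pm1/\rho_j$ therefore puts our number in $3^{1-j}\mathbb Z\cap[-2,2]$. Subtracting $0$ or $\pm1$ returns it to $[-1,1]$. We repeat until the number is an integer, and one more subtraction makes it zero. Read backward, this writes any parameter as a sum of $O(N)$ terms $\pm1/\rho_j$, with $j\le N$ and all partial sums in $[-2,2]$. We perform these terms in order.

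Let $F$ be the function and $x$ the trace point just before the replaced move. Within the replacement, the function and trace point are
$$F(y/\lambda-b)\ \text{ and }\ \lambda(x+b)\quad\text{for Shift},\qquad F(y/\lambda)+by/\lambda\ \text{ and }\ \lambda x\quad\text{for Tilt},$$
where $\lambda\in[1/3,3]$ and $|b|\le2$. Lipschitz constants and trace points are thus bounded by $3(9+2)=33$. Values at 0 are bounded by $9+2\cdot9$. The functions that get folded are unchanged. ∎

Write $z_+=\max(z,0)$.

**Lemma 4.** *For $x,y\in[-K,K]$, let $d(x,y)$ be the least cost of the excursion for a move, from $(x,0)$ to $(y,0)$. Then*
$$d(x,y)\ge1200+\kappa\tau y+\begin{cases}(|y|-x)_+&\text{for Fold},\\ \tfrac13|x-\sigma(y)|&\text{otherwise},\end{cases}$$
*with equality when $x=\sigma(y)$.*

*Proof.* Consider (4), and put $\xi=\sigma(y)$. We have $2/3\le\beta\le2$, $\lambda\le3$ and $\eta>5K+1$. The five hop lengths are therefore as follows, with every bracket positive:
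$$\begin{gathered}
|x-u_1|+[\eta+u_1],\qquad |u_1-u_2|+[\eta-\beta u_2-u_1],\qquad \beta|u_2-u_3|+[2\eta+u_2+\lambda u_3],\\
\lambda|u_3-u_4|+[\eta-\beta u_3-\lambda u_4-b],\qquad \lambda|u_4-\xi|+[\eta+\lambda u_4].
\end{gathered}$$
The brackets and the five unit penalties sum to $1200+(1-\beta)u_2+(\lambda-\beta)u_3$. Since $1+\lambda-2\beta=\kappa\tau$, this equals
$$1200+\kappa\tau\xi+(1-\beta)(u_2-u_3)+\kappa\tau(u_3-u_4)+\kappa\tau(u_4-\xi).$$
For every move, $\tau\xi=\tau y$, and both $\beta-|1-\beta|$ and $\lambda-\kappa|\tau|$ are at least $1/3$. The triangle inequality gives the lower bound. If $x=\xi$, taking every $u_i=x$ attains it.

For (5), the four hop lengths are
$$\begin{gathered}
|x-u_1|+\eta-\tfrac12u_1,\qquad |u_1-u_2|+2\eta-\tfrac12(u_1+u_2),\\
|u_2-u_3|+\tfrac12|u_2+u_3|,\qquad |u_3-y|+\eta+\tfrac12u_3.
\end{gathered}$$
Apply $|z|=z+2(-z)_+$ to the three middle absolute values. The linear terms cancel, and the total cost is
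$$1200+|x-u_1|+2(u_2-u_1)_++2(u_3-u_2)_++(-u_3-u_2)_++|u_3-y|.$$
This is at least
$$1200+|x-u_1|+(u_2-u_1)_++(|u_3|-u_2)_++|u_3-y|\ \ge\ 1200+(|y|-x)_+.$$
If $x=|y|$, take $u_1=u_2=x$ and $u_3=y$. ∎

**Lemma 5.** *For $|y|\le1$, the realizations in Sec. 5.2 have cost-to-come $1200L+\kappa F_L(y)$ for stones and $34L+F_L(y)$ for intervals. For rectangles, the reachable set is $\{(y,z):|y|\le1,\ F_L(y)\le z\le M\}$.*

*Proof.* The function $\kappa F_{i-1}$ is $\frac13$-Lipschitz, and it is nondecreasing if move $i$ is Fold. Lemma 4 therefore gives
$$\kappa F_{i-1}(x)+d(x,y)\ge1200+\kappa F_i(y).$$
For intervals and rectangles, every feasible pair satisfies $F_{i-1}(x)+\tau y\ge F_i(y)$. Induction from $F_0=0$ proves the lower bounds on the cost and on $z$.

The trace of $y$ is feasible and makes each of these inequalities an equality. For rectangles, take $z_i=F_i(x_i)$, which lies in $[-M,M]$ by tameness. The last coordinate $z_L$ can then be raised to any value up to $M$. ∎

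*Proof of Theorem 1.* For (a), take the source $H$, the set $J$, and the stones of the ten elementary moves. This gives $2+9\cdot4+3=41$ vertices. Each excursion starts at $H$ and may end at $H$ or $J$.

For (b) and (c), take a source, one vertex per elementary move, and a terminal vertex with interval $[-1,1]$. Join every nonterminal vertex to every nonsource vertex, including loops. An edge performs the move of its head, and edges into the terminal perform Shift$(0)$.

Given a Partition instance, apply Lemma 3 to $P_A$ and $P_B$. Pad both with Shift$(0)$, at least once, to the same length. In each fixed graph they define two paths of polynomial length. By Lemmas 1 and 5, the path of $P_B$ is dominated by that of $P_A$ exactly when there is no solution. This proves coNP-hardness.

For membership, domination is containment between two reachable sets or two epigraphs. Each is a projection of a rational polyhedron with a description of polynomial size. Vertex complexity and facet complexity of rational polyhedra are polynomially related, so each projection is defined by inequalities that individually have polynomial size. If containment fails, one such inequality of the second set is violated on the first, and hence is violated at a point of polynomial size. Two linear programs verify that this point lies in the first set and not in the second. ∎

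### Hardness of search

In the graph of Sec. 5.3, call a path a *B-path* if it starts along $P_B$, and an *A-path* otherwise. A B-path ending at a junction is *live* if its chosen signs extend to a solution, and *dead* otherwise. Domination means cost domination for stones and reachability domination for rectangles.

**Lemma 6.** *At every vertex other than the added target of problem (b), the following hold.*

1. *All A-paths to the vertex have the same cost-to-come function.*
2. *No A-path is dominated by a set of B-paths.*
3. *At a junction, every dead B-path is dominated by each A-path and has strictly greater priority, for any finite nonnegative heuristic.*

*Proof.* If $|\xi|\le r_{j-1}$, then (1) and (2) give $|\xi\pm a_j|\le r_j$ and $\operatorname{dist}(\xi\pm a_j,A_j)=\operatorname{dist}(\xi,A_{j-1})$. Iterating, with $\alpha$ as in Lemma 2, we obtain
$$\operatorname{dist}(\alpha+r_ky,\,A)=\operatorname{dist}(r_ky,\,A_k)\qquad(|y|\le1). \tag{7}$$
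By (6) and (7), every A-path to $m_k$ computes $\varphi_{A_k}(r_ky)+\delta^2/3$ on $[-1,1]$. A B-path computes this function plus $(F_B-F_A)(\alpha+r_ky)$. All these programs have the same length. Lemma 5 now proves claim 1 at junctions. Any other vertex is reached by a unique route from the preceding junction or from $s$, so claim 1 holds there too.

At $y=1$, the distance in (7) is at least $\mu\ge\delta$. By Lemma 1, every B-path has a strictly larger function value there than the A-paths. This proves claim 2 at junctions. Domination at another vertex would persist to the next junction, so claim 2 holds everywhere.

For a dead path, $\alpha+A_k$ misses $Z$. By (7), this set contains a point of $A$ nearest to $\alpha+r_ky$. Lemma 1 shows that the dead path's function exceeds that of the A-paths by at least $\delta^2/6$ throughout $[-1,1]$, so the dead path is dominated. Its priority is larger by at least $\kappa\delta^2/6$ for stones. For rectangles, its priority is larger by at least 1, because of its first edge. ∎

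**Lemma 7.** *If the Partition instance has at most one solution, then both search instances are narrow.*

*Proof.* By claim 1 of Lemma 6, at most one A-path is stored at each vertex. By claim 2, once an A-path to a vertex has been generated, some A-path is stored there.

We show that a dead path $\mathbf b$ at $m_k$ is popped only after an A-path at $m_k$. Suppose otherwise, and fix an A-path $\mathbf a$ to $m_k$. When $\mathbf b$ is popped, let $u$ be the first vertex of $\mathbf a$ at which no A-path has been popped. An A-path was expanded at the preceding vertex, so an A-path is stored at $u$ and is still queued. By claim 1, its priority equals that of the prefix of $\mathbf a$ ending at $u$.

Consistency makes priorities nondecreasing under extension. This priority is therefore at most $\tilde f(\mathbf a)$, which is less than $\tilde f(\mathbf b)$ by claim 3. This contradicts the choice of $\mathbf b$ from the queue.

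Thus, when a dead path at $m_k$ with $k\ge1$ is expanded, each successor already stores an A-path. By claims 1 and 3, all its children are rejected. At most one path at $m_k$ is live. Hence each outgoing route carries at most one B-path, and $m_{k-1}$ receives at most two. There is only one B-path to each vertex up to and including $m_n$.

Together with the A-path, this gives at most three paths per vertex. The added target receives at most one path for each path stored at $m_0$. ∎

We use three standard complexity facts. ETH states that, for some $c>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{c\nu})$. Randomized ETH states the same for bounded-error algorithms.

- The textbook reduction [20] maps a 3-CNF with $\nu$ variables and $m$ clauses to Subset Sum with $n=\Theta(\nu+m)$ numbers of $O(n)$ bits, preserving the number of solutions. For target $W$, setting $w_0=|2W-\sum_{k\ge1}w_k|$ gives a Partition instance with that same number of solutions.
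- Unless NP = RP, no bounded-error polynomial-time algorithm decides 3-SAT on formulas with at most one satisfying assignment [21].
- ETH excludes time $2^{o(\nu+m)}$ for 3-SAT [22]. Randomized ETH excludes it even on formulas with at most one satisfying assignment. This follows from isolation [23] and then sparsification [22], which introduces no new satisfying assignments.

*Proof of Theorem 2.* At $m_0$, the A-paths compute the constant $\delta^2/3$ on $[-1,1]$. A dead path computes a function that is at least $\delta^2/2$ there. By Lemma 1, a live path computes a function that vanishes at $y=0$.

Consequently, if a solution exists, every optimal path for stones is live. For rectangles, exactly the live paths extend feasibly to $t$. In both cases we decide Partition by testing the signs along the returned path. By Lemma 7, a planner that works on narrow instances decides every Partition instance with at most one solution.

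The graph has $\Theta(n)$ vertices and its numbers have $O(p)$ bits, where $p=O(n)$ for the instances above. This gives the bound under randomized ETH.

Alternatively, apply Lemma 3 to every block before padding. The graph still has polynomial size, and Lemmas 6 and 7 hold with the same proofs. All sets, constraints and costs now come from a fixed finite list. This gives the bound under NP ≠ RP. ∎

*Proof of Corollary 1.* Suppose that $E(|\mathcal V|)$ expansions suffice on narrow instances. Build the stone instance for an arbitrary 3-CNF, and run the search for that many expansions. If it stops, its path is optimal, because GCS\* is cost optimal with an admissible heuristic and a conservative ReachesCheaper check [1, Theorem 2]. That path decides satisfiability.

If the search does not stop, the instance is not narrow, so the formula is satisfiable by Lemma 7. The total time is polynomial in $|\mathcal V|$ and $E(|\mathcal V|)$. A polynomial bound $E$ would give P = NP, and bounds $O(2^{c|\mathcal V|})$ for every $c>0$ would refute ETH. ∎

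### Euclidean costs

*Proof of Theorem 3.* Take a Partition instance with $w_0=0$ and some $w_k>0$. Let $A'$ be defined like $A$, but with steps $a'_k=2r_{k-1}$. Then (2) also holds for these steps, and $A'\subseteq Z$. By (3), a common point of $A$ and $A'$ gives a solution. Conversely, a solution has $\sum\varepsilon_ka_k=\sum\varepsilon_ka'_k$.

*A chain of folds.* Put
$$\gamma_0=\Pi_0=1,\qquad\gamma_k=\frac{2+3\gamma_{k-1}}{3+4\gamma_{k-1}},\qquad\Pi_k=(3+4\gamma_{k-1})\Pi_{k-1}.$$
These numbers have polynomial size. We construct lines $\ell_0,\dots,\ell_n$, each with a unit-speed coordinate, and a wedge between each consecutive pair.

For step $k$, use coordinates in which $\ell_{k-1}=\{(x,0)\}$. Set
$$\gamma=\gamma_{k-1},\qquad\omega=\frac{\gamma}{1+\gamma},\qquad b=\frac{a_k\Pi_k}{\Pi_n},\qquad u_0=-\frac{b}{3+\omega}.$$
The wedge is $\{(u,v):u\ge u_0+|v|\}$, and $\ell_k=\{((1+\omega)u_0,\,y)\}$. The two squared hop lengths, plus $\gamma x^2$, sum to
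$$(1+\gamma)\Big(x-\frac u{1+\gamma}\Big)^2+(1+\omega)(u-u_0)^2+v^2+(v-y)^2+\omega(1+\omega)u_0^2.$$
For fixed $y$, the minimum is $\gamma_ky^2+\omega(1+\omega)u_0^2$. It is attained at
$$v=\frac y{3+\omega},\qquad u=u_0+|v|,\qquad x=\frac{|y|-b}{3+4\gamma}.$$

Let $V(x,y)$ be the least sum of squared hop lengths along the chain, from $x\in\ell_0$ to $y\in\ell_n$. By induction,
$$\min_x\,[x^2+V(x,y)]=\gamma_ny^2+\Gamma,$$
where $\Gamma$ is a linear combination of the $a_k^2$ with positive coefficients that depend only on $n$ and $k$. Let $x_k\in\ell_k$ be the minimizing points. The numbers $\xi_k=x_k\Pi_n/\Pi_k$ satisfy $\xi_n=y$ and $\xi_{k-1}=|\xi_k|-a_k$. By (2), $|x_0|=\operatorname{dist}(y,A)/\Pi_n$.

Build a second chain from the $a'_k$, with corresponding quantities $V'$, $\Gamma'$ and $x'_0$. Then $\Gamma'>\Gamma$. Translate it so that the two last lines and their coordinates coincide, and clip this common line to $|y|\le1$.

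By bisection, choose a rational $\zeta\ge0$ of polynomial size such that
$$0<\theta:=\Gamma'-\Gamma-\zeta^2<\frac{\delta^2}{2\Pi_n^2}.$$
Clip all other sets to a large square containing the minimizers of both chains for $|y|\le1$, as well as the points $0$ and $\zeta$ of $\ell_0$. The minima above are unchanged. Since $V$ is convex in $x$,
$$x^2+V(x,y)\ge\gamma_ny^2+\Gamma+(x-x_0)^2, \tag{8}$$
and the same holds for the second chain.

*The two paths.* The source set is the square. The first path visits the single points $\zeta$ and $0$ of $\ell_0$, and then follows the first chain. The second visits another copy of the square, then the clipped line $\ell'_0$, and follows the second chain.

Both paths have the same number of hops. Apart from unit penalties, their costs-to-come are
$$\begin{aligned}
G(y)&=\zeta^2+V(0,y)\ \ge\ \zeta^2+\gamma_ny^2+\Gamma+x_0^2,\\
G'(y)&=\min_xV'(x,y)\ \le\ \gamma_ny^2+\Gamma'-(x'_0)^2.
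\end{aligned}$$
The first inequality is (8) at $x=0$, and the second comes from taking $x=x'_0$. The first is an equality when $x_0=0$. By (8) for $V'$, the second is an equality when $x'_0=0$. Hence
$$G(y)-G'(y)\ge\frac{\operatorname{dist}(y,A)^2+\operatorname{dist}(y,A')^2}{\Pi_n^2}-\theta,$$
with equality on $A\cap A'$.

If there is a solution, the difference takes the value $-\theta<0$. Otherwise $A$ and $A'$ are disjoint subsets of $\delta\mathbb Z$, and the difference is everywhere at least $\delta^2/(2\Pi_n^2)-\theta>0$. This proves the planar claim.

*Three dimensions.* Lift the $i$-th set of each path to height $iD$. A hop of horizontal length $l$ now has length
$$\sqrt{D^2+l^2}=D+\frac{l^2}{2D}-e,\qquad0\le e\le\frac{l^4}{8D^3}.$$
Let $R$ be the diameter of the square. After multiplication by $2D$, the difference between the two Euclidean costs-to-come is uniformly within $O(nR^4/D^2)$ of $G-G'$. An integer $D$ with polynomially many bits makes this error smaller than both margins above, so the answer is unchanged. ∎
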